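# Provably learning a mixture of multinomial logits in fixed-parameter time

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed multinomial logit is the standard model of how a heterogeneous population chooses among alternatives. Given mixing weights $\lambda_1,\dots,\lambda_k$ and weight functions $w_1,\dots,w_k:[n]\to\mathbb R_{>0}$, it selects item $i$ from a slate $S\subseteq[n]$ with probability

$$P(i\mid S)=\sum_{j=1}^k\lambda_j\,\frac{w_j(i)}{\sum_{x\in S}w_j(x)}.$$

We study how to learn these probabilities for all slates at once, from sampled choices on slates picked by the learner.

- With no assumption on the parameters, we learn every slate to total variation error $\varepsilon$ in time $(k/\varepsilon)^{O(k^3)}n^{O(1)}$. The exponent of $n$ does not depend on $k$. It is $2+o(1)$ if the error is measured entrywise, or if the mixing weights are bounded below.
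- Such a bound requires both adaptivity and large slates. For fixed $k$, non-adaptive algorithms need $\Omega(n^{2k})$ queries, and adaptive algorithms limited to slates of size $t$ need $\Omega((n/t)^{2k-1})$.

The algorithm builds on Chen and Li's approach to multi-head attention, which is to certify that all terms in a sum of softmaxes agree and to sculpt a convex body around the unknown parameters. Here certificates of agreement compress the $n$ items into polylogarithmically many classes of interchangeable ones.

## 1 Introduction

A multinomial logit (MNL) chooses from a slate by applying a softmax to the utilities of the items on offer. One MNL cannot describe a population whose members disagree, so applications in economics and recommendation use mixtures, which can approximate any random utility model [MT00].

The complexity of learning a single MNL on all slates was recently determined to be $\Theta(n\log n/\varepsilon^2)$ adaptive queries [CGK+26]. Much less is known about mixtures. Chierichetti, Kumar and Tomkins [CKT18] learned uniform mixtures of two MNLs from exact choice probabilities, and left open unequal mixing weights and more components. Tang [Tan20] treated unequal weights for two components under identifiability and boundedness assumptions. This leads to the following question:

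> *Can an arbitrary mixture of $k$ MNLs be learned from sampled choices in time that is a fixed polynomial in the number of items?*

**Problem specification.** Write $w_j(S)=\sum_{x\in S}w_j(x)$. A *query* names a nonempty slate $S\subseteq[n]$ and returns, in unit time, an independent draw from $P(\cdot\mid S)$. The learner knows $n\ge3$ and an upper bound $k$ on the number of components. It outputs a predictor $\widehat P$, which must be evaluated without further queries.

**Theorem 1.1.** *Let $\varepsilon\in(0,1/2]$. There is an algorithm that uses $(k/\varepsilon)^{O(k^3)}n^{O(1)}$ queries and time and, for any mixture of $k$ MNLs, outputs with probability at least $1-1/n$ a predictor satisfying*

$$\sum_{i\in S}\bigl|\widehat P(i\mid S)-P(i\mid S)\bigr|\le\varepsilon\qquad\text{for every slate }S.$$

*The predictor can be evaluated within the same time bound.*

The components may nearly coincide, the item weights may have any range, and the mixing weights may be arbitrarily small. To our knowledge, this is the first fixed-parameter tractable algorithm for the problem. The core of the proof also gives a nearly quadratic bound.

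**Theorem 1.2.** *Let $\varepsilon,\lambda_*\in(0,1/2]$, and let $\Lambda$ be the sum of the mixing weights smaller than $\lambda_*$. There is an algorithm that uses $n^2(\log n)^{O(k^2)}(k/\varepsilon\lambda_*)^{O(k^3)}$ queries and time and, with probability at least $1-1/n$, outputs a predictor satisfying*

$$\bigl|\widehat P(i\mid S)-P(i\mid S)\bigr|\le\varepsilon\bigl(P(i\mid S)+1/n\bigr)+2\Lambda\qquad\text{for all }i\in S\subseteq[n].$$

Taking $\lambda_*=\varepsilon/k$ gives entrywise error $4\varepsilon$ for every mixture. If no mixing weight is below $\lambda_*$, the $\ell_1$ error on each slate is at most $2\varepsilon$.

*Remark.* The parameters of a mixture need not be identifiable [CKT18], and our predictor is not itself a mixture of MNLs. If running time is ignored, one can output a $k$-component mixture that nearly minimizes the distance to the predictor. This needs no more queries and loses a constant factor in the error.

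**Connection to multi-head attention.** A mixed logit, like a multi-head attention layer, is a sum of softmaxes with only the sum observed. Chen and Li [CL24] learn attention layers by finding inputs on which the heads agree, certifying the agreement from the output, and collecting linear constraints that the true parameters satisfy. We follow this plan.

Their certificate uses the fact that different heads have nearly orthogonal projection matrices. A mixed logit has no such matrices, so disagreements can cancel. For example, an item that is far heavier than $y$ for half the population and far lighter for the other half ties with $y$ in a pairwise comparison. We instead use a statistic to which each component contributes a quantity that is smallest under agreement. Cancellation is then impossible.

**The need for adaptivity and large slates.** Our algorithm chooses slates adaptively, and some of them are large. Neither feature can be dropped.

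**Theorem 1.3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $n>32k^6$. Suppose an algorithm predicts all probabilities $P(i\mid S)$ to within $\varepsilon_0$, with probability at least $2/3$, for every mixture of $k$ MNLs.*

1. *If it is non-adaptive, it makes at least $(2k)^{-O(k)}n^{2k}$ queries.*
2. *If its slates have at most $t$ items, it makes at least $(2k)^{-O(k)}(n/t)^{2k-1}$ queries.*

**Future directions.** We do not know whether the dependence on $n$ can be made nearly linear, as it is for $k=1$. Polynomial dependence on $k$ and $1/\varepsilon$ also remains open, as does proper learning in fixed-parameter time.

### 1.1 Related work

**Learning choice models.** Oh and Shah [OS14] learn mixed MNLs from bundles of pairwise comparisons under non-degeneracy conditions. Zhang et al. [ZZLL22] study generic identifiability. A general random utility model can be fitted to the slates of a fixed size in polynomial time [CGK+23], but the all-slate learner of [CGK+24] uses superpolynomially many queries. For $k=1$, the non-adaptive complexity at constant accuracy is $\widetilde\Theta(n^2)$ [CGK+26].

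**Borrowed techniques.** Items of similar weight are also grouped in the single-MNL algorithm of [CGK+26]. Clustering the rows of a kernel matrix is familiar from regularity lemmas [LS07]. Recovering ranking probabilities by inclusion–exclusion goes back to Block and Marschak [BM60]. Linearizing a rational fit by clearing denominators is classical [ChL61]. The polynomially spaced nodes in our lower bound are modeled on Špalek's dual polynomial for OR [Špa08].

## 2 Overview of techniques

We learn $S\mapsto P(i\mid S)$ separately for each item $i$. Call a set of other items *pure* if, in each component of significant weight, its members have nearly equal weights, or are all far heavier than $i$, or are all far lighter. Members of a pure set are interchangeable when predicting whether $i$ is chosen. Rounding the log-weights shows that a partition into polylogarithmically many pure sets exists. The task is to find one without identifying the components.

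**(I) Splitting around a pivot.** The probability that a pivot $y$ is chosen from $\{y,x,z\}$ is a positive semidefinite kernel in $x$ and $z$. Clustering its rows groups items whose ratios to $y$ are similar in every component. A small unknown set of items may be misplaced, and very large or very small ratios are not resolved.

**(II) Making every component flat or steep.** Using other items as pivots, we repeatedly pass to the cluster on which the largest mass of components agrees. After $O(k)$ rounds, each component is either nearly constant on the current set or spread over an enormous range.

**(III) Certifying agreement.** A worst-case slate may consist entirely of misplaced items, so all of them must be removed. We race each item against random peers and measure how often it finishes first or last. A suitable combination of these two probabilities is nearly minimal only for items that are correctly placed in every significant component. This yields a large pure set, which we remove before repeating.

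**(IV) Sculpting a predictor.** Each pure set is cut into a few bundles, and each slate is replaced by a union of bundles. The choice probability is a ratio of two degree-$k$ polynomials in the bundle indicators. Observations give linear constraints on their coefficients, and any point of the resulting convex body predicts well. There are only polylogarithmically many bundles, so a cost exponential in the degree is affordable.

**(V) Controlling components of small weight.** These phases prove Theorem 1.2. For Theorem 1.1, we must stop a rare component from adding a small error to each of $n$ predictions. We do so by ordering each pure set so that items which outweigh $i$ in rare components come early.

**Roadmap.** Section 3 fixes notation. Sections 4–8 treat the five phases, Section 9 proves the upper bounds, and Section 10 proves the lower bounds.

## 3 Technical preliminaries

### 3.1 Notation

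Let $\theta_j=\log w_j$ and $\lambda(J)=\sum_{j\in J}\lambda_j$. When a pivot $y$ has been fixed, write

$$a_j(x)=w_j(x)/w_j(y),\qquad b_j(x)=1/(1+a_j(x)).$$

For $b=1/(1+a)$ and any $u\ge0$,

$$\frac1{1+a+u}=\frac b{1+ub}\quad\text{is a 1-Lipschitz function of }b.\tag{1}$$

### 3.2 Exponential races

Draw a component $j$ with probability $\lambda_j$, and give each item $x$ an independent exponential clock of rate $w_j(x)$. The first item of $S$ to finish has law $P(\cdot\mid S)$. We use two elementary facts about the race in component $j$.

- If $\theta_j(z)\ge\theta_j(x)+L$, then $x$ finishes before $z$ with probability at most $e^{-L}$.
- Changing one log-rate by at most $\gamma$ changes the law of the race by at most $\gamma$ in total variation. Indeed, the density of the slower clock is at least $e^{-\gamma}$ times that of the faster one.

### 3.3 Parameters

For a sufficiently small absolute constant $c>0$, set

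$$\gamma=c(\varepsilon\lambda_*/k)^3,\qquad s=\lceil10k\log(1/\gamma)\rceil,\qquad L=\log(n/\gamma),$$

$$\zeta=\gamma^2,\qquad\eta=\zeta^6,\qquad M=\lceil1/\eta\rceil^k,\qquad\rho=\frac{\gamma\zeta}{6LM},\qquad\beta=\rho^{2k+5}.$$

Then $k\gamma\le c$ and

$$s^2\gamma\le\varepsilon^2\lambda_*/1280.\tag{2}$$

A component is *major* if $\lambda_j\ge\lambda_*$ and *visible* if $\lambda_j\ge\gamma$. The symbol $Q$ denotes any bound of the form $(\log n)^{O(k)}\gamma^{-O(k^2)}$.

The randomized steps in Sections 4–7 either compute an empirical mean or draw a sample meant to hit a set of known minimum density. We use enough repetitions that all such steps succeed together with probability at least $1-1/(2n)$. This costs a logarithmic factor, which is absorbed in $Q$. We assume throughout that they succeed.

## 4 Splitting around a pivot

**Lemma 4.1.** *There is $n_1$ with $1/\beta\le n_1\le Q$ such that the following holds. Given a set $Z$ with $|Z|\ge n_1$ and a pivot $y$, the procedure* Split$(Z,y)$ *runs in time $|Z|Q$. It outputs at most $M$ disjoint clusters in $Z\setminus\{y\}$, covering all but $\beta|Z|$ items of $Z$. All but $\beta|Z|$ items of $Z$ can be labeled* typical *so that any two typical items $x,x'$ in one cluster satisfy*

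$$\sum_j\lambda_j\bigl(b_j(x)-b_j(x')\bigr)^2\le40\eta.\tag{3}$$

The algorithm does not know which items are typical.

*Proof.* Define

$$G(x,z)=\sum_j\frac{\lambda_j}{1+a_j(x)+a_j(z)}.$$

For distinct $x,y,z$ this equals $P(y\mid\{x,y,z\})$. Divide $[0,1]^k$ into $M$ cells of side at most $\eta$, and assign each item $x$ to the cell containing $(b_j(x))_j$.

The procedure draws a random set $R\subseteq Z\setminus\{y\}$ of size at most $Q$, large enough to hit every cell holding at least $\beta|Z|/M$ of these items. Call an item atypical if it lies in $Z\setminus\{y\}$ and its cell is missed. There are at most $\beta|Z|$ such items. Choose $n_1$ so that $|R|+1\le\beta n_1$.

For each $x\in Z\setminus(R\cup\{y\})$, estimate the row $(G(x,z))_{z\in R}$ to entrywise error $\eta$. Repeatedly take an unassigned item as a center, and form a cluster from all unassigned items whose estimated rows are entrywise within $3\eta$ of its row. By (1), items in one cell have estimated rows within $3\eta$. Thus the centers lie in different cells, and there are at most $M$ clusters.

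The true rows within a cluster differ by at most $8\eta$. Let $x,x'$ be typical members of one cluster, and let $z,z'\in R$ lie in their respective cells. By (1),

$$G(x,x)+G(x',x')-2G(x,x')\le G(x,z)-G(x',z)+G(x',z')-G(x,z')+4\eta\le20\eta.$$

Now (3) follows by applying, in each component, the bound

$$\frac1{1+2a}+\frac1{1+2a'}-\frac2{1+a+a'}=\frac{2(a-a')^2}{(1+2a)(1+2a')(1+a+a')}\ge\frac12(b-b')^2.\qquad\square$$

We next measure how much of the population gives a cluster the same weight as the pivot. Let

$$\psi(a)=\frac{10}{1+a}-\frac{18}{1+2a}+\frac8{1+3a}=\frac{2a(1+11a)}{(1+a)(1+2a)(1+3a)}.$$

Over the same denominator, $1-\psi(a)$ has numerator $(a-1)^2(1+6a)$. Hence

$$0\le\psi(a)\le1,\qquad\psi(a)\ge1-(a-1)^2,\qquad\psi(a)\le8b(1-b).\tag{4}$$

Call a cluster *large* if it has at least $\rho|Z|$ items.

**Lemma 4.2.** *For each large cluster, one can compute in time $Q$ a* score *that is within $\zeta$ of $\sum_j\lambda_j\psi(a_j(x))$ for every typical $x$ in the cluster.*

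*Proof.* Let $x_1,x_2,x_3$ be distinct random members of the cluster. The score is an estimate, to within $\zeta/2$, of the expectation of

$$10P(y\mid\{y,x_1\})-18P(y\mid\{y,x_1,x_2\})+8P(y\mid\{y,x_1,x_2,x_3\}).$$

This expression is bounded. All three items are typical except with probability $3\beta/\rho$. When they are, (1), (3) and Cauchy–Schwarz put the expression within $70\sqrt{40\eta}$ of the claimed value. The total bias is $O(\sqrt\eta+\beta/\rho)\le\zeta/2$. $\square$

## 5 Making every component flat or steep

**Definition 5.1.** Component $j$ is *flat* on $Z$ if some interval of length $\gamma$ contains $\theta_j(x)$ for all but $\gamma|Z|$ items $x\in Z$. It is *steep* on $Z$ if every interval of length $2L$ contains $\theta_j(x)$ for at most $\gamma|Z|$ items.

The goal of this section is the following.

**Lemma 5.2.** *Let $i\notin X$ and $|X|\ge n_0:=n_1\rho^{-(2k+2)}$. Then* Regularize$(X,i)$ *runs in time $|X|Q$ and outputs $Z\subseteq X$ with $|Z|\ge\rho^{2k+2}|X|$ such that:*

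1. *Every visible component is flat or steep on $Z$.*
2. *For each visible steep $j$, either all but $2\gamma|Z|$ items of $Z$ have $\theta_j(x)\ge\theta_j(i)+L$, or all but $2\gamma|Z|$ have $\theta_j(x)\le\theta_j(i)-L$.*

> **Algorithm 1:** Regularize$(X,i)$
>
> Let $Z_0$ be the largest cluster of Split$(X,i)$. For $t=0,1,\dots,2k+1$:
>
> 1. Sample enough pivots from $Z_t$ to hit any fixed subset of density $\rho$.
> 2. Run Split$(Z_t,y)$ for each pivot $y$, and score all large clusters.
> 3. Let $Z_{t+1}$ be the large cluster with the highest score, and let $\sigma_t$ be that score.
> 4. If $t\ge1$ and $\sigma_t\le\sigma_{t-1}+\gamma/2$, return $Z_t$.

*Proof.* By construction $|Z_t|\ge\rho^{t+1}|X|$. Call an item of $Z_t$ *spoiled* if it was atypical in one of the splits that produced $Z_0,\dots,Z_t$. The spoiled items, together with the atypical items of any one split of $Z_t$, number at most

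$$(2k+3)\beta|X|\le\rho^2|Z_t|.\tag{5}$$

*Resolved components.* We define increasing sets $J_t$, starting with $J_0=\emptyset$. They have the property that for $j\in J_t$, the unspoiled items of $Z_t$ have $\theta_j$ in an interval of length $\zeta$.

Fix a typical item $x$ in the chosen cluster $Z_{t+1}$, and take ratios with respect to that cluster's pivot. Set

$$J_{t+1}=J_t\cup\{j:\lambda_j\psi(a_j(x))\ge\zeta\}.$$

For a newly added $j$, (4) gives $\lambda_j\ge\zeta$ and $b_j(x)(1-b_j(x))\ge\zeta/8$. By (3), every typical $x'$ in the cluster has $|b_j(x')-b_j(x)|=O(\zeta^{5/2})$. The derivative of $\log a$ with respect to $b$ has magnitude $1/(b(1-b))$, so

$$|\theta_j(x')-\theta_j(x)|=O(\zeta^{3/2})\le\zeta/2.$$

Thus the property is preserved. Lemma 4.2 also gives

$$\sigma_t\le\lambda(J_{t+1})+(k+1)\zeta.\tag{6}$$

*Lower bounds on the score.* Suppose a visible $j\notin J_t$ is not steep on $Z_t$. Then some interval of length $\zeta$ contains $\theta_j(x)$ for a set $I\subseteq Z_t$ with

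$$|I|\ge\frac{\gamma\zeta}{3L}|Z_t|=2M\rho|Z_t|.$$

By (5), one of the sampled pivots $y$ is an unspoiled member of $I$. Some cluster of Split$(Z_t,y)$ contains at least $\rho|Z_t|$ members of $I$. This cluster is large, and by (5) it contains an unspoiled typical $x\in I$. The log-weights of $x$ and $y$ differ by at most $\zeta$ in every component of $J_t\cup\{j\}$. By (4) and Lemma 4.2,

$$\sigma_t\ge\lambda(J_t)+\gamma-2\zeta.\tag{7}$$

The same argument with $I=Z_t$ shows that a large cluster always exists and that

$$\sigma_t\ge\lambda(J_t)-2\zeta.\tag{8}$$

*Termination.* If the algorithm does not stop in round $t\ge1$, then (6) and (8) give

$$\lambda(J_{t+1})-\lambda(J_{t-1})\ge\gamma/2-(k+3)\zeta>0.$$

There are only $k$ components, so this cannot hold for all of $t=1,3,\dots,2k+1$. In the round where it stops, (6) gives $\sigma_t\le\lambda(J_t)+(k+1)\zeta+\gamma/2$, which rules out (7). So all visible components outside $J_t$ are steep. Those in $J_t$ are flat by (5). This proves Item 1.

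For Item 2, at most $\gamma|Z|$ items have $\theta_j$ within $L$ of $\theta_j(i)$, and at most $\gamma|Z|$ are spoiled. By (3) for the initial split around $i$, any two remaining items have $b_j$-values differing by at most $\sqrt{40\eta/\gamma}<1/2$. They therefore lie on the same side of the interval $[\theta_j(i)-L,\theta_j(i)+L]$. $\square$

## 6 Certifying agreement

Lemma 5.2 describes most items of $Z$. We now find a subset with no exceptions.

**Definition 6.1.** A set $Y\not\ni i$ is *pure for $i$* if, for every major component $j$, it is one of the following:

- *level:* $|\theta_j(x)-\theta_j(x')|\le\varepsilon$ for all $x,x'\in Y$;
- *high:* $\theta_j(x)\ge\theta_j(i)+L$ for all $x\in Y$;
- *low:* $\theta_j(x)\le\theta_j(i)-L$ for all $x\in Y$.

**Theorem 6.2.** *Given $i$, one can partition $[n]\setminus\{i\}$ into at most $Q$ pure classes in time $nQ$.*

### 6.1 The first-or-last statistic

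Let $H=\sum_{r=1}^s1/(r+1)$ and $\alpha=s/((s+1)H)$. Since $s\ge4$, we have $H\ge1$ and $1/s\le\alpha\le1$. Race an item $x\in Z$ against $s$ distinct uniformly random peers from $Z\setminus\{x\}$, and define

$$T(x)=\Pr[x\text{ is first}]+\alpha\Pr[x\text{ is last}].$$

Queries reveal only winners, but this is enough. Let $p_r(x)$ be the probability that $x$ is chosen against $r$ random peers. By inclusion–exclusion,

$$T(x)=p_s(x)+\alpha\sum_{r=0}^s(-1)^r\binom srp_r(x).$$

Since $2^s=\gamma^{-O(k)}$, we can estimate $T(x)$ to within $\gamma$ in time $Q$.

In a single MNL where the peers have weight $1$ and $x$ has weight $u$, the statistic equals

$$h(u)=\frac u{u+s}+\alpha\prod_{r=1}^s\frac r{r+u}.$$

The coefficient $\alpha$ was chosen to put the minimum of $h$ at $u=1$.

**Lemma 6.3.** *For all $u>0$, we have $h(u)-h(1)\ge\min\{(u-1)^2,1\}/(10s)$.*

*Proof.* Put $v=u-1$. The product in $h(u)$ equals $\frac1{s+1}\prod_r(1+\frac v{r+1})^{-1}$, which is at least $e^{-Hv}/(s+1)$. Therefore

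$$h(u)-h(1)\ge\frac s{(s+1)^2}\left[v+\frac{e^{-Hv}-1}H-\frac{v^2}{v+s+1}\right].$$

By convexity and $H\ge1$, we have $(e^{-Hv}-1)/H\ge e^{-v}-1$.

For $-1<v\le0$, the bound $v+e^{-v}-1\ge v^2/2$ shows that the bracket is at least $v^2/4$. For $v\ge0$, the bound $v+e^{-v}-1\ge v^2/(2+v)$ shows that it is at least

$$\frac{(s-1)v^2}{(2+v)(v+s+1)}.$$

This is increasing in $v$ and is at least $v^2/6$ on $[0,1]$. Finally, $s/(6(s+1)^2)\ge1/(10s)$. $\square$

### 6.2 Completeness and soundness

Let $Z$ be the output of Lemma 5.2. Let $\mathcal F$ and $\mathcal S$ be its visible flat and visible steep components. For $j\in\mathcal F$, let $\theta_j^*$ be the midpoint of an interval witnessing flatness. Put $T_0=\lambda(\mathcal F)h(1)$.

**Lemma 6.4.** *The following hold.*

- *Completeness: At least $3|Z|/4$ items satisfy $T(x)\le T_0+4s\gamma$.*
- *Soundness: Suppose $T(x)\le T_0+5s\gamma$, and let $j$ be major. If $j\in\mathcal F$, then $|\theta_j(x)-\theta_j^*|\le\varepsilon/2$. If $j\in\mathcal S$, then more than $2\gamma|Z|$ items of $Z$ have $\theta_j\le\theta_j(x)$, and more than $2\gamma|Z|$ have $\theta_j\ge\theta_j(x)$.*

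*Proof.* Write $T=\sum_j\lambda_jT_j$, where $T_j\in[0,1]$ is the statistic for component $j$. For $j\in\mathcal F$, let $u_j(x)=w_j(x)e^{-\theta_j^*}$. All peers lie in the flat interval except with probability $2s\gamma$. Moving their log-rates to $\theta_j^*$ costs at most $s\gamma$ in total variation. Hence, for every $x\in Z$,

$$|T_j(x)-h(u_j(x))|\le3s\gamma.\tag{9}$$

*(Completeness.)* Call $x$ *central* if it lies in the flat interval of each $j\in\mathcal F$ and, for each $j\in\mathcal S$, at least $|Z|/(8k)$ items lie weakly above it and at least that many lie weakly below it. Each component excludes at most $|Z|/(4k)$ items, so at least $3|Z|/4$ items are central.

Let $x$ be central. For $j\in\mathcal F$, moving the log-rate of $x$ to $\theta_j^*$ as well gives $T_j(x)\le h(1)+(3s+1)\gamma$.

For $j\in\mathcal S$, steepness leaves at least $|Z|/(10k)$ items with $\theta_j\ge\theta_j(x)+L$. Thus $x$ is first with probability at most $e^{-s/(10k)}+e^{-L}\le2\gamma$. The same bound holds for being last, so $T_j(x)\le4\gamma$.

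Components that are not visible contribute at most $k\gamma$. In total, $T(x)\le T_0+(3s+1+k)\gamma\le T_0+4s\gamma$.

*(Soundness.)* By (9),

$$\sum_{j\in\mathcal F}\lambda_j\bigl(h(u_j(x))-h(1)\bigr)+\sum_{j\in\mathcal S}\lambda_jT_j(x)\le8s\gamma.\tag{10}$$

Every summand is nonnegative by Lemma 6.3, so each is at most $8s\gamma$.

For a major $j\in\mathcal F$, Lemma 6.3 and (2) give $|u_j(x)-1|\le\varepsilon/4$. Hence $|\log u_j(x)|\le\varepsilon/2$.

For a major $j\in\mathcal S$, suppose at most $2\gamma|Z|$ items have $\theta_j\le\theta_j(x)$. By steepness, at most $3\gamma|Z|$ have $\theta_j\le\theta_j(x)+L$. So $x$ is last with probability at least $1-6s\gamma-se^{-L}\ge1/2$. Then

$$\lambda_jT_j(x)\ge\lambda_*/(2s)>8s\gamma,$$

which contradicts (10). The other side is the same, with "first" in place of "last." $\square$

*Proof of Theorem 6.2.* Start with $X=[n]\setminus\{i\}$. While $|X|\ge n_0$, compute $Z=$ Regularize$(X,i)$ and estimate $T$ on $Z$ to within $\gamma$. Let $Y$ consist of the $\lceil|Z|/2\rceil$ items with the smallest estimates. Output $Y$ as a class and remove it from $X$.

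By completeness, every $x\in Y$ has $T(x)\le T_0+4s\gamma+2\gamma$, so soundness applies. For a major flat component, it says that $Y$ is level. For a major steep component, it combines with Item 2 of Lemma 5.2 to show that $Y$ is high or low. Thus $Y$ is pure.

Each iteration removes at least a $\rho^{2k+3}$ fraction of $X$, so there are at most $Q$ iterations. The fewer than $n_0$ remaining items become singleton classes, which are pure. $\square$

## 7 Sculpting a predictor

Fix $i$ and a partition into at most $Q$ pure classes.

### 7.1 Proxy slates

Call a possibly random slate $\widetilde S\ni i$ a *proxy* for $S\ni i$ if every class $Y$ satisfies

$$|\widetilde S\cap Y|\ge|S\cap Y|\ \text{ always},\qquad\mathbb E|\widetilde S\cap Y|\le(1+\varepsilon)^2|S\cap Y|.$$

**Lemma 7.1.** *For every proxy and every major $j$,*

$$\left|\mathbb E\frac{w_j(i)}{w_j(\widetilde S)}-\frac{w_j(i)}{w_j(S)}\right|\le O(\varepsilon)\frac{w_j(i)}{w_j(S)}+\frac\varepsilon n.$$

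*Proof.* The two slates meet the same classes. If they meet a high class, both ratios are at most $e^{-L}\le\varepsilon/n$.

Otherwise they meet only level and low classes. The low classes together weigh at most $ne^{-L}w_j(i)\le\varepsilon w_j(i)$. Comparing the level classes one at a time gives

$$w_j(S)\le e^{2\varepsilon}w_j(\widetilde S),\qquad\mathbb E\,w_j(\widetilde S)\le e^{4\varepsilon}w_j(S).$$

The first inequality bounds the expected ratio from above. The second, with Jensen's inequality, bounds it from below. $\square$

Give each class $Y$ an order. Cut it at the positions $0$, $|Y|$, and all $\lfloor(1+\varepsilon)^r\rfloor\le|Y|$ for integers $r\ge0$. Call the pieces *bundles*. Every integer $m\in[0,|Y|]$ can be rounded up to a cut position that is at most $(1+\varepsilon)m$, and the prefix of that length is a union of bundles. The total number of bundles is $N\le Q$.

### 7.2 The convex body

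For $A\subseteq[N]$, let $S_A$ consist of $i$ and the bundles indexed by $A$. Put $f(A)=P(i\mid S_A)$.

**Lemma 7.2.** *In time $nQ^{O(k)}$, one can compute a function $\widehat f$ such that $|\widehat f(A)-f(A)|\le\varepsilon(f(A)+1/n)$ for all $A\subseteq[N]$. It can be evaluated in time $Q^{O(k)}$.*

*Proof.* Identify $A$ with its indicator vector. Each $w_j(S_A)/w_j(i)$ is an affine function of $A$ with nonnegative coefficients and constant term $1$. Therefore

$$F:=f+1/n=U/V,\qquad V(A)=\prod_j\frac{w_j(S_A)}{w_j(i)},$$

where, on the Boolean cube, $U$ and $V$ are multilinear polynomials of degree at most $k$ with nonnegative coefficients.

Let $\xi=\varepsilon/(3(2N+1)^{2k})$. For each $B$ with $|B|\le2k$, compute $\widetilde F(B)$ satisfying $|\widetilde F(B)-F(B)|\le\xi F(B)$. Since $F\ge1/n$, Bernstein's inequality shows that $n\xi^{-2}Q$ queries per slate suffice.

Let $\mathcal K$ be the set of pairs $(U',V')$ of multilinear polynomials of degree at most $k$ with nonnegative coefficients such that $V'(\emptyset)=1$ and

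$$(1-\xi)U'(B)\le\widetilde F(B)V'(B)\le(1+\xi)U'(B)\qquad\text{for all }|B|\le2k.$$

These constraints are linear, and $(U,V)\in\mathcal K$. Find any point of $\mathcal K$ by linear programming, and let $\widehat f=U'/V'-1/n$.

Consider $W=U'V-UV'$, which has degree at most $2k$. For $|B|\le2k$, the constraints imply $|U'(B)/V'(B)-F(B)|\le3\xi F(B)$. Equivalently,

$$|W(B)|\le3\xi\,U(B)V'(B).$$

For arbitrary $A$, Möbius inversion gives

$$W(A)=\sum_{B\subseteq A,\ |B|\le2k}\ \sum_{B'\subseteq B}(-1)^{|B\setminus B'|}W(B').$$

The sum has at most $(2N+1)^{2k}$ terms. Moreover, $UV'$ is monotone because its coefficients are nonnegative. Hence $|W(A)|\le\varepsilon U(A)V'(A)$. Dividing by $V(A)V'(A)$ proves the claim. $\square$

## 8 Controlling components of small weight

The predictions for different items use different proxies. A component that is not major could contribute nearly its full mixing weight to each of them. We prevent this by choosing the order within each class. Throughout this section the pivot is $i$. Set

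$$\mu=\frac\varepsilon{kn},\qquad\omega=\frac\mu{128n},\qquad K=\lceil Ck\log^3(kn/\varepsilon)\rceil,$$

where $C$ is a sufficiently large absolute constant.

**Lemma 8.1.** *In time $\mathrm{poly}(n,k,1/\varepsilon)$, one can divide each class in two and arrange each part as a sequence of* layers *of size at most $K$. With probability at least $1-n^{-4}$, there is a set $\mathcal E$ of at most $8K$ items with the following property.*

*Suppose $\lambda_j\ge\mu$, $x\notin\mathcal E$, and $w_j(x)\ge w_j(i)$. Then every layer $B$ that precedes the layer of $x$ in its part and avoids $\mathcal E$ satisfies $w_j(B)\ge w_j(i)/4$.*

Say that a vector $v$ is *spanned* by vectors $v_1,\dots,v_t$ if $\|v-\sum_rc_rv_r\|\le\omega$ for some coefficients with $\sum_rc_r^2\le1$. We use the standard elliptical potential argument.

**Lemma 8.2.** *Let $v_1,\dots,v_t$, with $t\le n$, have norm at most $2\sqrt n$ and lie within $\omega/\sqrt n$ of a $d$-dimensional subspace, where $d\ge1$. If none is spanned by its predecessors, then $t=O(d\log(n/\omega))$.*

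*Proof.* Let $\Sigma_r=\sum_{q\le r}v_qv_q^\top$. The identity

$$v^\top(\omega^2I+\Sigma_r)^{-1}v=\min_{c_1,\dots,c_r}\Bigl\{\sum_qc_q^2+\omega^{-2}\Bigl\|v-\sum_qc_qv_q\Bigr\|^2\Bigr\}$$

shows that the left side exceeds $1$ for $v=v_{r+1}$. So $\det(I+\omega^{-2}\Sigma_r)$ at least doubles at each step. The top $d$ eigenvalues of $\Sigma_t$ are at most $4n^2$, and the others sum to at most $\omega^2$. Thus $2^t\le e(1+4n^2/\omega^2)^d$. $\square$

*Proof of Lemma 8.1.* In $L^2(\lambda\otimes e^{-\tau}d\tau)$, with $\tau\ge0$, let $\phi_x(j,\tau)=1-e^{-\tau a_j(x)}$. These vectors have norm at most $1$. For $x\ne z$, their inner products can be estimated from

$$\langle\phi_x,\phi_z\rangle=1-P(i\mid\{i,x\})-P(i\mid\{i,z\})+P(i\mid\{i,x,z\}).$$

*Approximate dimension.* Put $\omega'=\omega/(2n)$. Discarding $\tau$ outside $[\omega'^2/8,\log(8/\omega'^2)]$ changes $\phi_x$ by at most $\omega'/2$. On the complex right half-plane, $|1-e^{-a\tau}|\le2$ for every $a\ge0$. So on any interval $[\tau_0,2\tau_0]$, its degree-$m$ Taylor polynomial about the midpoint has error $O(3^{-m})$.

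It follows that all $\phi_x$ lie within $\omega'$ of one space of piecewise polynomials, of dimension $d=O(k\log^2(1/\omega'))$. For this $d$, the bound of Lemma 8.2 is at most $K-1$.

*Exceptional items.* Color the items red or blue independently and uniformly, and divide each class by color. Let $\mathcal E$ contain the items whose vectors are not spanned by the vectors of the opposite color.

Reveal the colors in a fixed order. Call an item *novel* if its vector is not spanned by the earlier red vectors. Each novel item is red with conditional probability $1/2$, and Lemma 8.2 allows at most $K$ red novel items. So there are at most $4K$ novel items, except with probability $e^{-K/2}$. Every blue member of $\mathcal E$ is novel. By symmetry, $|\mathcal E|\le8K$ with the required probability.

*Layers.* Let $g_x$ list the inner products of $\phi_x$ with the vectors of the opposite color. Estimate $g_x$ to Euclidean error $\omega/(2\sqrt n)$. The linear map $\phi_x\mapsto g_x$ has norm at most $\sqrt n$, so the estimates for each color lie within $\omega/\sqrt n$ of a $d$-dimensional space.

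Start a layer with any remaining item of a part. Keep adding remaining items of that part whose estimated vectors are not spanned by those already in the layer. When there are none, start the next layer. By Lemma 8.2, each layer has at most $K$ items.

Now let $x$, $B$ and $j$ be as in the statement. There are coefficients with $\sum_{z\in B}c_z^2\le1$ such that the inner products of

$$v=\phi_x-\sum_{z\in B}c_z\phi_z$$

with the opposite-color vectors form a vector of norm at most $2\omega$. Since $x$ and $B$ avoid $\mathcal E$, the vector $v$ is within $2\sqrt n\,\omega$ of a combination of opposite-color vectors whose coefficient vector has norm at most $2\sqrt n$. Also $\|v\|\le2\sqrt n$. Taking the inner product of this approximation with $v$ gives

$$\|v\|^2\le4\sqrt n\,\omega+4n\omega\le\mu/16.$$

By Cauchy–Schwarz, $|\int v(j,\tau)e^{-\tau}d\tau|\le\|v\|/\sqrt{\lambda_j}\le1/4$. Since $\int\phi_z(j,\tau)e^{-\tau}d\tau=a_j(z)/(1+a_j(z))$ and $|c_z|\le1$, we conclude that

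$$\sum_{z\in B}a_j(z)\ge\frac{a_j(x)}{1+a_j(x)}-\frac14\ge\frac14.\qquad\square$$

## 9 Putting the pieces together

*Proof of Theorem 1.2.* For each $i$, apply Theorem 6.2, order the classes arbitrarily, and apply Lemma 7.2. The total cost is $n^2Q^{O(k)}$, which is the claimed bound.

To predict $P(i\mid S)$, take from each class $Y$ the prefix whose length is $|S\cap Y|$ rounded up to a cut position. Together with $i$, these prefixes form a proxy $S_A$. Output $\widehat f(A)$. By Lemma 7.1,

$$|f(A)-P(i\mid S)|\le O(\varepsilon)P(i\mid S)+\varepsilon/n+\Lambda.$$

Lemma 7.2 adds at most $\varepsilon(f(A)+1/n)$. Rescaling $\varepsilon$ by a constant finishes the proof. $\square$

*Proof of Theorem 1.1.* Take $\lambda_*=\varepsilon^2/(kK^2\log n)$. For each $i$, apply Theorem 6.2 and then Lemma 8.1. Use the resulting parts as the pure classes, ordered by their layers, and apply Lemma 7.2.

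Mark each item independently with probability $\pi=\varepsilon/K$. Given $i\in S$, suppose a class $Y$ contains $m$ members of $S$, of which $m'$ are marked. Take the prefix of $Y$ of length $\min\{|Y|,m+Km'\}$, rounded up to a cut position. Since $\mathbb E[m+Km']=(1+\varepsilon)m$, these prefixes and $i$ form a proxy $\widetilde S_i$. We claim that

$$\sum_{i\in S}\bigl|\mathbb E\,P(i\mid\widetilde S_i)-P(i\mid S)\bigr|=O(\varepsilon).\tag{11}$$

Major components contribute $O(\varepsilon)$ by Lemma 7.1. The other components contribute at most $k\lambda_*\le\varepsilon$ to the true probabilities, so it remains to bound their contribution to the proxy probabilities. Those with $\lambda_j<\mu$ contribute at most $nk\mu=\varepsilon$.

Fix $j$ with $\mu\le\lambda_j<\lambda_*$. Call $x\in S\setminus\{i\}$ a *blocker* if $w_j(x)\ge w_j(i)$. Suppose $i$ has $r_i-1$ blockers, of which $D$ are marked.

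Consider a class with $q$ marked blockers outside $\mathcal E$. If its prefix contains all of them, it weighs at least $qw_j(i)$. Otherwise the prefix contains $m'\ge q$ complete layers that precede one of these blockers. By Lemma 8.1, each such layer weighs at least $w_j(i)/4$ unless it meets $\mathcal E$. Summing over the classes,

$$\frac{w_j(\widetilde S_i)}{w_j(i)}\ge1+\frac14\max\{0,D-2|\mathcal E|\}=\Omega\Bigl(\frac{D+1}K\Bigr).$$

Since $D$ is binomial with parameters $r_i-1$ and $\pi$, we have $\mathbb E[1/(D+1)]\le1/(\pi r_i)$. Sorting $S$ by $w_j$ shows that $\sum_{i\in S}1/r_i\le1+\log n$. So component $j$ contributes at most

$$O(\lambda_*K\log n/\pi)=O(\varepsilon/k).$$

This proves (11).

Draw $O(n^3/\varepsilon^2)$ markings of $[n]$ once and store them. By Hoeffding's inequality and a union bound over the pairs $(i,S)$, averaging over these markings approximates every expectation in (11) to within $\varepsilon/n$, except with probability $1/(4n)$. Define $\widehat P(i\mid S)$ as the average of $\widehat f$ over the corresponding proxies. By Lemma 7.2 and (11), the total error on each slate is $O(\varepsilon)$. The failure probabilities sum to at most $1/n$.

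The cost is $n^{O(1)}(k\log n/\varepsilon)^{O(k^3)}$. The inequality $(\log n)^t\le t^tn$ turns this into $(k/\varepsilon)^{O(k^3)}n^{O(1)}$. Finally, rescale $\varepsilon$. $\square$

## 10 Lower bounds

Both parts of Theorem 1.3 use the same pair of mixtures.

### 10.1 Two mixtures that agree on small slates

**Lemma 10.1.** *Let $N\ge32k^6$. There are two mixtures $P^+,P^-$ of $k$ MNLs, on one special item and $N$ ordinary items, such that:*

1. *They agree on slates of fewer than $2k$ items and on slates without the special item.*
2. *On the special item together with $t$ ordinary items, their total variation distance is at most $(2k)^{O(k)}(t/N)^{2k-1}$.*
3. *On the full slate, the probabilities of the special item differ by at least an absolute constant $c_0>0$.*

*Proof.* Let $y_j=N/j^4$ for $j\in[2k]$, and expand in partial fractions:

$$\Delta(t)=\frac{t(t-1)\cdots(t-2k+2)}{\prod_{j=1}^{2k}(t+y_j)}=\sum_{j=1}^{2k}\nu_j\frac{y_j}{t+y_j}.$$

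The $\nu_j$ alternate in sign and sum to $\Delta(0)=0$. Put $W=\frac12\sum_j|\nu_j|$. In component $j$, give the special item weight $y_j$ and each ordinary item weight $1$. Let $P^+$ mix the components with $\nu_j>0$, and $P^-$ those with $\nu_j<0$, using mixing weights $|\nu_j|/W$.

Against $t$ ordinary items, the probabilities of the special item differ by $\Delta(t)/W$. By symmetry this is also the total variation distance. Item 1 follows.

Since $\Delta(N)/W\le1$, for $2k-1\le t\le N$ we have

$$\frac{\Delta(t)}W\le\frac{\Delta(t)}{\Delta(N)}\le\Bigl(\frac tN\Bigr)^{2k-1}\prod_{j=1}^{2k}(1+j^4).$$

This gives Item 2.

For Item 3, computing residues gives

$$|\nu_j|=\frac{j^4}N\prod_{r=1}^{2k-2}\Bigl(1+\frac r{y_j}\Bigr)\prod_{l\ne j}\frac{l^2}{|l^2-j^2|}\prod_{l\ne j}\frac{l^2}{l^2+j^2}.$$

The first product is at most $e$, because $y_j\ge2k^2$. The second equals $2(2k)!^2/((2k-j)!(2k+j)!)\le2$. The third is at most $2^{1-j}$. Hence $W=O(1/N)$. On the other hand,

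$$\Delta(N)=\frac1N\prod_{r=1}^{2k-2}(1-r/N)\prod_{j=1}^{2k}(1+j^{-4})^{-1}=\Omega(1/N).\qquad\square$$

### 10.2 Proof of Theorem 1.3

Take $\varepsilon_0=c_0/3$. By Item 3, a successful learner distinguishes $P^+$ from $P^-$, so its transcripts under the two mixtures have total variation distance at least $1/3$.

For Part 2, take $N=n-1$. By Item 2, each query of size at most $t$ adds at most $(2k)^{O(k)}(t/n)^{2k-1}$ to this distance. The bound follows.

For Part 1, take $N=32k^6$ and place the $N+1$ items at uniformly random positions in $[n]$. Give all other items one common weight in every component. If this weight is large enough, the queries containing any such item contribute at most $1/10$ in total to the distance between transcripts.

Any other query is uninformative unless it consists of at least $2k$ planted items. A fixed slate has this property with probability at most $((N+1)/n)^{2k}$. Suppose a non-adaptive learner makes fewer than $\frac1{10}(n/(N+1))^{2k}$ queries. Then for some placement, it asks such a slate with probability less than $1/10$. For that placement the transcripts are within distance $1/5$, a contradiction. $\square$
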